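\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADVICE}{\mathrm{ADVICE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nl}{N^{\downarrow}}

\title{Beating Ratio 2 for Online Vertex Cover under Random Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online weighted vertex cover in general graphs when the vertices arrive in random order.
For adversarial order, the optimal ratio of randomized integral algorithms is $2$, and learning-augmented algorithms guarantee less only when supplied with good advice.
We show that under random arrivals an algorithm can produce useful advice itself.
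We give a randomized integral algorithm that is $(2-\delta)$-competitive for an absolute constant $\delta>0$, without knowing the number of vertices.
The constant is very small: even when the number of vertices is known, we obtain only $\delta=10^{-17}$.
A ratio below $2$ remains possible when a random sample of any known small constant rate arrives first and the rest of the order is adversarial.
The algorithms take polynomial time apart from calls to an offline vertex cover algorithm.
Any offline ratio $\alpha<2$ suffices, with $\delta$ depending on $\alpha$.
Hence, on every hereditary graph class, ratio $2$ can be beaten in randomized polynomial time under random arrivals if and only if it can be beaten in randomized polynomial time offline.
\end{abstract}

\section{Introduction}
In online weighted vertex cover, the vertices of an unknown graph appear one at a time, together with their edges to earlier vertices.
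After each arrival, the selected vertices must cover all edges seen so far.
A vertex can be selected at any time after it arrives, but it can never be removed.
The primal-dual algorithm~\cite{BE81} pays at most twice the offline optimum.
Lu, Xiao and Fang~\cite{LXF26} recently proved that no randomized algorithm does better, even with unlimited computation, on unit-weight bipartite graphs with a known number of vertices.

Learning-augmented algorithms offer a way past this barrier.
Lu, Ren and Liu~\cite{LRL26} attach an advice bit to each arrival and obtain, for every $\lambda\in(0,1)$, a $(1+\lambda)$-consistent and $(1+1/\lambda)$-robust algorithm for general graphs.
The guarantee falls below $2$ only if someone supplies bits that describe a good cover of the whole graph.
In their experiments, these bits are noisy copies of an offline optimum, and the online vertices arrive in uniformly random order.

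A random order is itself a source of information, since the first arrivals form a training sample that the algorithm can solve offline.
There are two obstacles to using it.
First, an optimal cover of the sample may overfit, and a bounded-degree graph shows very few of its edges in a small sample.
Advice learned from the sample will therefore leave many edges uncovered.
Second, advice that is reliable on only a small part of the graph must be exploited without losing more on the rest.
This leads to the question of this paper:
\begin{quote}
\textit{Can an online vertex cover algorithm learn its own advice from random arrivals, and thereby beat ratio $2$ on every graph?}
\end{quote}

\paragraph{Our Contributions.}
We show that it can.
All our algorithms are randomized, maintain integral covers, and allow arbitrary vertex weights.
\begin{enumerate}
\item We give a $(2-\delta)$-competitive algorithm for general graphs under random arrivals (Theorem~\ref{thm:main}).
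It receives no advice and does not know the number $n$ of vertices.
It calls an offline $\alpha$-approximation algorithm for any fixed $\alpha<2$, such as exhaustive search, and $\delta>0$ depends only on $\alpha$.
For known $n$ and $\alpha=1$, we obtain $\delta=10^{-17}$ (Theorem~\ref{thm:known}).
To our knowledge, no ratio below $2$ was known in this model.
\item We obtain ratio $2-e^{-O(1/p)}$, for fixed $\alpha<2$, when a random sample of known small rate $p$ arrives first and the order is otherwise adversarial (Theorem~\ref{thm:sample}).
\item We prove two learning-augmented results on which these bounds rest.
Theorem~\ref{thm:partial} beats $2$ in adversarial order from good advice on a small part of the instance.
Theorem~\ref{thm:learn} turns a solved sample into bits for all other vertices, so that in expectation the ones weigh little more than $\alpha\cdot\OPT$ and the zeros span a sparse graph.
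\item We show that beating $2$ in randomized polynomial time under random arrivals is equivalent to doing so offline, on every hereditary graph class (Theorem~\ref{thm:equiv}).
\end{enumerate}
The constants separate random from adversarial order, but they are too small to matter in practice.

\paragraph{Our Techniques.}
To use partial advice, we mix two strategies.
The first selects the vertices with bit $1$, and gains if the optimum contains most of them.
The second gains on the optimal vertices with bit $0$.
It modifies the water-filling, rounding and charging scheme of Wang and Wong~\cite{WW15}, with an advice-dependent budget as in~\cite{LRL26}.
The new point is an asymmetry: a surcharge of order $\sigma$ on all other vertices buys a discount of order $\sigma\ln(1/\sigma)$ on a nearly independent set.
A small advised part can thus pay for the whole graph.

To learn the advice, we take a good independent set of the sample and keep only a sparse random subset of it.
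This subset plays the role of a fingerprint in the container method of Kleitman and Winston~\cite{KW82}.
It generalizes by an Occam's razor argument~\cite{BEHW87}, which we apply at each weight level separately.
A preliminary greedy step, analyzed by deferred decisions in the manner of Korula and P\'al~\cite{KP09}, makes all errors proportional to $\OPT$ instead of the total vertex weight.
Finally, we use each learned bit only with a small probability $\varepsilon$.
The benefit then scales with $\varepsilon$, while the uncovered edges scale with $\varepsilon^2$.

\section{Related Work}
\paragraph{Learning-Augmented Online Covering.}
Robustness--consistency tradeoffs were obtained for ski rental by Purohit, Svitkina and Kumar~\cite{PSK18}, for set cover by Bamas, Maggiori and Svensson~\cite{BMS20}, and for vertex cover by Lu, Ren and Liu~\cite{LRL26}.
In these works the prediction is an external input.
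Our main algorithm computes its predictions from past arrivals and is compared with $\OPT$.

\paragraph{Random Order and Samples.}
Kaplan, Naori and Raz~\cite{KNR20} studied competitive analysis with a random sample of the input.
Set cover has been studied in random order~\cite{GKL21} and with a sample~\cite{GKL24,HKLNP26}.
There the constraints are sampled and the ratios are logarithmic or larger, so the results do not improve on $2$ for vertex cover.
G\"obel et al.~\cite{GHKSV14} treat online independent set in random order, with guarantees that depend on the inductive independence number.
Blais and Seth~\cite{BS23} use containers to relate independent sets of a sample to those of a dense unweighted graph.

\paragraph{Online Vertex Cover.}
Wang and Wong~\cite{WW15} obtained ratio $e/(e-1)$ for bipartite graphs with one side offline, and about $1.901$ for fractional covers in general graphs.
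The fractional ratio and the integral ratio $2$ are both optimal in adversarial order~\cite{LXF26}.
Under adversarial edge arrivals, $2$ is optimal even for fractional covers~\cite{TZ26}, although better fractional ratios are known on forests~\cite{B26}.

\section{Preliminaries}
\paragraph{Graphs and Arrivals.}
Let $G=(V,E)$ have $n$ vertices, all of them online, with weights $w_v>0$.
Vertices of weight zero can be selected for free and are ignored.
Write $w(J)=\sum_{v\in J}w_v$.
When $v$ arrives, the algorithm learns $w_v$ and the set $N(v)$ of its previously arrived neighbors.
Under \emph{random arrivals}, an adversary fixes the weighted graph and the order is a uniformly random permutation.
A \emph{$p$-sample} contains each vertex independently with probability $p$.

We break ties between equal weights by independent random keys drawn on arrival, and condition on these keys throughout.
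Thus \emph{heavier} and \emph{lighter} refer to a fixed strict order on $V$.
Let $\Nl(v)$ be the set of all lighter neighbors of $v$, regardless of arrival time, and let $\Nl(J)=\bigcup_{v\in J}\Nl(v)$.

\paragraph{Partial Advice.}
Each arrival carries a symbol $a_v\in\{0,1,\bot\}$, where $\bot$ means that there is no advice.
Let $D=\{v:a_v=1\}$ and $W=\{v:a_v=0\}$.
The \emph{conflict weight} of a vertex set $J$ is
\[
\Phi(J)=\sum_{uv\in E:\ u,v\in J}\min\{w_u,w_v\}.
\]
The \emph{advantage} of the advice against a vertex cover $S$ is
\[
\Lambda(S)=2w\bigl(S\cap(D\cup W)\bigr)-w(D)-4\Phi(W).
\]
It measures how far the advice beats ratio $2$ on the advised vertices, after a penalty for the edges among them that it leaves uncovered.

\paragraph{Performance Measures.}
An algorithm is $\rho$-competitive if $\E[\ALG]\le\rho\cdot\OPT$ on every weighted graph.
The expectation is over its coins and the randomness of the arrival model.
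An \emph{$\alpha$-approximation} is an offline algorithm, possibly randomized, whose cover has expected weight at most $\alpha$ times the minimum.
We fix one with $1\le\alpha<2$ and call it only on induced subgraphs of $G$.
Running time counts arithmetic operations and random draws.

\section{Online Vertex Cover with Partial Advice}
In this section the order and the advice are arbitrary, but fixed independently of the algorithm's coins.
We show that an advantage of any constant fraction of $\OPT$ gives a ratio below $2$.

\paragraph{Algorithm Description.}
Given $\gamma\in(0,1]$, set
\[
\kappa=\tfrac12e^{-4/\gamma},\qquad
\sigma=\frac{\gamma\kappa}{4},\qquad
\tau=\frac{\gamma}{8},\qquad
\pi=\frac{\kappa}{2+\kappa}=\frac{1}{4e^{4/\gamma}+1}.
\]
Algorithm~\ref{alg:partial} puts each vertex on side $0$ or side $1$ and maintains a nondecreasing value $x_v\in[0,1]$.
An edge within a side is handled by the primal-dual rule, which raises one endpoint to $1$.
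Edges between the sides are handled by water-filling.
If $z=1-x_v$ when the water-filling for $v$ begins, its budget at level $y\in[0,z]$ is $w_vf_v(y)$, where
\[
f_v(y)=
\begin{cases}
(z-y)\bigl(1-\kappa\one[y<\tau]\bigr), & v\text{ on side }0,\\
z-y+\sigma, & v\text{ on side }1.
\end{cases}
\]
The two sides are rounded with complementary thresholds.

\begin{algorithm}[ht]\small
\caption{Online Vertex Cover with Partial Advice}\label{alg:partial}
\begin{algorithmic}[1]
\STATE Draw $\theta$ uniformly from $(0,1)$
\STATE Choose mode \textsc{Follow} with probability $\pi$, and mode \textsc{Fill} otherwise
\FOR{each arriving vertex $v$}
\STATE Set $x_v\leftarrow1$ if the mode is \textsc{Follow} and $a_v=1$, and $x_v\leftarrow0$ otherwise
\STATE Put $v$ on side $0$ if the mode is \textsc{Fill}, $a_v=0$, and no vertex of $N(v)\cap W$ is heavier than $v$; otherwise put it on side $1$
\STATE (\emph{Pairing}) For each $u\in N(v)$ on the side of $v$ in turn, increase both $w_ux_u$ and $w_vx_v$ by $\min\{w_u(1-x_u),\,w_v(1-x_v)\}$
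\STATE (\emph{Filling}) Let $z=1-x_v$, and let $O(v)$ be the part of $N(v)$ on the other side. Take the largest $y\in[0,z]$ with
\[
\textstyle\sum_{u\in O(v)}w_u(y-x_u)^+\le w_vf_v(y).
\]
Set $x_v\leftarrow1-y$, and $x_u\leftarrow\max\{x_u,y\}$ for all $u\in O(v)$
\STATE Select every $u$ on side $1$ with $x_u\ge\theta$, and every $u$ on side $0$ with $x_u\ge1-\theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Competitive Analysis.}
We first record the basic properties of the algorithm.
The proofs of all lemmas are in the supplementary material.

\begin{lemma}\label{lem:basic}
The level $y$ exists, and the filling constraint holds with equality whenever $y<z$.
The selected set is a vertex cover after every arrival.
Given the mode, each vertex $v$ is selected with probability equal to its final value $x_v$.
\end{lemma}

\begin{theorem}\label{thm:partial}
For every $\gamma\in(0,1]$, every order, every advice sequence and every vertex cover $S$, the output $C$ of Algorithm~\ref{alg:partial} satisfies
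\begin{align}
\E[w(C)]&\le 2w(S)-\pi\bigl(\Lambda(S)-\gamma w(S)\bigr),\label{eq:gain}\\
\E[w(C)-2w(C\cap S)]&\le\pi\bigl(w(D)+\gamma w(S)\bigr).\label{eq:restart}
\end{align}
If every symbol is $\bot$, the left side of \eqref{eq:restart} is at most $0$.
\end{theorem}

\begin{proof}
In mode \textsc{Follow}, all vertices are on side $1$, so $y=z$ and filling changes nothing.
Every increase of $w_vx_v$ outside $S\cup D$ is paired with an equal increase in $S\setminus D$.
Thus $\E[w(C\setminus(S\cup D))]\le\E[w((C\cap S)\setminus D)]$, which gives
\begin{equation}\label{eq:follow}
\E[w(C)]\le w(D)+2w(S\setminus D),\qquad \E[w(C)-2w(C\cap S)]\le w(D).
\end{equation}
If every symbol is $\bot$, the two modes coincide and $D=\emptyset$.
This proves the last assertion.

In mode \textsc{Fill}, we charge every increase of $w_ux_u$ with $u\notin S$ to vertices of $S$.
\begin{itemize}
\item An increase during pairing is charged to the other endpoint.
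\item If $v\in S$ arrives, the increases on $O(v)\setminus S$ during filling are charged to $v$. They total at most $w_vf_v(y)$.
\item If $v\notin S$ arrives, then $O(v)\subseteq S$, and filling increases $w_vx_v$ by $w_v(z-y)$. If $y<z$, we charge each $u\in O(v)$ the amount $\psi\, w_u(y-x_u)^+$, where $\psi=(z-y)/f_v(y)$ and $x_u$ is the value before the update. By Lemma~\ref{lem:basic}, these amounts sum to $w_v(z-y)$.
\end{itemize}
In the last case, suppose that $x_u$ passes through a level $t\le y$.
Since $\kappa\le1/2$ and $z-y\le1-t$,
\begin{equation}\label{eq:rates}
\psi\le1+2\kappa\one[t<\tau]\ \text{ if $u$ is on side }1,\qquad
\psi\le\frac{1-t}{1-t+\sigma}\ \text{ if $u$ is on side }0.
\end{equation}

Fix $s\in S$.
Let $q_s$ be its total charge, and let $z,y$ be the numbers computed on its own arrival.
On arrival it is charged at most $w_s(1-z+f_s(y))\le w_s(1-y+\sigma)$.
Afterwards its value rises from $1-y$ to $x_s$, and it is charged at rate at most $1+2\kappa\one[t<\tau]$ per unit of weighted increase.
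Therefore
\begin{equation}\label{eq:all}
q_s\le w_s(x_s+\sigma+2\kappa\tau)=w_s\bigl(x_s+\gamma\kappa/2\bigr).
\end{equation}

Now suppose that $s\in S\cap W$, and let $\phi_s=\sum_{u\in W:\,us\in E}\min\{w_u,w_s\}$.
First assume that $s$ has no heavier neighbor in $W$.
Then $s$ is on side $0$ and all its later neighbors are on side $1$, so it takes part in pairing only on arrival.
By \eqref{eq:rates},
\[
\frac{q_s}{w_s}\le1-z+f_s(y)+\int_{1-y}^1\frac{1-t}{1-t+\sigma}\,dt
=1-\kappa(z-y)\one[y<\tau]-\sigma\ln\Bigl(1+\frac y\sigma\Bigr).
\]
As $\tau/\sigma=e^{4/\gamma}$, we have $\sigma\ln(1+\tau/\sigma)\ge\kappa$.
Concavity and monotonicity then give $\sigma\ln(1+y/\sigma)\ge\kappa\min\{1,y/\tau\}$.
Whether or not $y<\tau$, it follows that $q_s\le w_s(1-\kappa z)$.
The vertices paired with $s$ are lighter vertices of $W$, so $w_s(1-z)\le\phi_s$.
Hence
\begin{equation}\label{eq:zero}
q_s\le(1+\gamma\kappa/2)w_s-\kappa(w_s-\phi_s).
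\end{equation}
If $s$ has a heavier neighbor in $W$, then $\phi_s\ge w_s$, and \eqref{eq:zero} follows from \eqref{eq:all}.

We have $\E[w(C)]=\sum_{s\in S}(w_sx_s+q_s)$ and $\sum_{s\in S\cap W}\phi_s\le2\Phi(W)$.
So in mode \textsc{Fill},
\begin{align*}
\E[w(C)]&\le(2+\gamma\kappa/2)w(S)-\kappa\bigl(w(S\cap W)-2\Phi(W)\bigr),\\
\E[w(C)-2w(C\cap S)]&\le(\gamma\kappa/2)\,w(S).
\end{align*}
Averaging these bounds with \eqref{eq:follow} and using $(1-\pi)\kappa=2\pi$ proves \eqref{eq:gain} and \eqref{eq:restart}.
\end{proof}

\begin{remark}
The advantage ignores every edge with an unadvised endpoint.
The unadvised part may therefore contain a worst-case instance of~\cite{LXF26}, joined to the advised part in any way.
Inequality~\eqref{eq:restart} will bound the cost of restarting the algorithm.
\end{remark}

\section{Learning Advice from a Sample}
In this section we use a $p$-sample $X$ to assign a bit to each vertex outside $X$.
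Let $Z_1$ and $Z_0$ be the sets of vertices of $V\setminus X$ that receive bits $1$ and $0$.

\paragraph{Algorithm Description.}
Algorithm~\ref{alg:learn} has three steps.
\emph{Trimming} removes a set $H$ that lies almost entirely in the optimal cover.
After it, the vertices with many lighter neighbors have expected total weight $O(\OPT/\eta)$.
\emph{Solving} finds a good independent set $I$ in a part of the sample and keeps a sparse subset $F$, whose lighter neighbors get bit $1$.
\emph{Probing} also gives bit $1$ to vertices that still appear to have many lighter neighbors.

\begin{algorithm}[ht]\small
\caption{Learning Advice from a Sample}\label{alg:learn}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Sample $X$, parameter $\eta\in(0,1/20]$
\STATE Put each vertex of $X$ independently into at most one of $A,M,B,P$, with probabilities $\eta/3,\ 1/3,\ 1/3,\ \eta^4/3$
\STATE (\emph{Trimming}) $H\leftarrow\emptyset$
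\FOR{each $v\in A$, from heaviest to lightest}
\STATE If $v\notin H$, start a \emph{run}: add the vertices $u\in\Nl(v)\setminus H$ to $H$ from heaviest to lightest, and after adding a vertex $u\in M$ stop the run with probability $w_u/w_v$
\ENDFOR
\STATE Delete the vertices of $H$ from $B$ and $P$
\STATE (\emph{Solving}) Run the $\alpha$-approximation on $G[B]$, and let $I$ be the complement in $B$ of its cover
\STATE Put each vertex of $B$ into $Q$ independently with probability $\eta^3$, and set $F\leftarrow Q\cap I$
\FOR{each $v\notin X$}
\STATE (\emph{Probing}) For each $u\in(P\cap\Nl(v))\setminus\Nl(F)$, flag $v$ independently with probability $w_u/w_v$
\STATE Give $v$ bit $1$ if $v\in H\cup\Nl(F)$ or $v$ is flagged, and bit $0$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

Although trimming is written for the whole graph, a run can stop only at a vertex of $X$.
Executing it on $G[X]$ therefore determines which vertices start runs and where the runs stop.
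A vertex $u\notin X$ lies in $H$ exactly when it is a lighter neighbor of a vertex whose run never stops or stops at a vertex lighter than $u$.
Thus, once $X$ has arrived, the bit of any other vertex can be computed on its arrival.
The algorithm does not need to know $p$.

\paragraph{Generalization Analysis.}
Fix an optimal cover $S$, and let $b=p/3$.
Define
\[
V'=V\setminus(H\cup A),\qquad d(v)=w(\Nl(v)\cap V'),\qquad \mu=\sum_{v\in V'}\min\{w_v,\,b\,d(v)\}.
\]

\begin{lemma}\label{lem:trim}
We have $\E[w(H\setminus S)]\le\eta\,\OPT$ and $\E[\mu]\le1.7\,\OPT/\eta$.
Given the history of the trimming step, the vertices of $V'$ are assigned to the parts independently.
Each lies in $B$ with probability $b'=b/(1-\eta b)$ and in $P$ with probability $\eta^4b'$.
\end{lemma}

Condition on this history, and from now on take all neighborhoods in $G[V']$.
Note that $b\le b'\le\min\{2b,1/2\}$.
Given $B$, $I$ and $Q$, each vertex of $V'\setminus B$ lies in $P$ independently with probability
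\[
r=\frac{\eta^4b'}{1-b'}\in[\eta^4b,\ 2\eta^4b'].
\]
Let $R=\{v\in V':b\,d(v)\ge w_v\}$.
By the definition of $\mu$,
\begin{equation}\label{eq:kernel}
w(R)\le\mu,\qquad b'\sum_{v\in V'\setminus R}d(v)\le2\mu.
\end{equation}
For $J\subseteq R$ and $v\in V'$, let $J_v$ be the set of vertices of $J$ heavier than $v$, and define
\[
d_J(v)=w\bigl(\Nl(v)\setminus\Nl(J_v)\bigr),\qquad
g_J(v)=\begin{cases}1,&v\in\Nl(J),\\ \min\{1,\,r\,d_J(v)/w_v\},&\text{otherwise.}\end{cases}
\]
The value $g_J(v)$ depends on $J$ only through $J_v$.
This lets us compare the loss on the graph with the loss on $B$, with no dependence on the range of the weights.

\begin{lemma}\label{lem:occam}
For every random set $J\subseteq Q\cap R$, however it depends on $B$ and $Q$,
\[
(1-\eta)\,b'\,\E\Bigl[\sum_{v\in V'}w_vg_J(v)\Bigr]\le\E\Bigl[\sum_{v\in B}w_vg_J(v)\Bigr]+\eta^2b'\,w(R)\ln2 .
\]
\end{lemma}

\begin{theorem}\label{thm:learn}
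For every $p\in(0,1]$ and $\eta\in(0,1/20]$, Algorithm~\ref{alg:learn} on a $p$-sample satisfies
\[
\E[w(Z_1)]\le(1+7\eta)\,\alpha\cdot\OPT,\qquad \E[\Phi(Z_0)]\le\frac{2}{\eta^5p}\cdot\OPT .
\]
\end{theorem}

\begin{proof}
We keep the conditioning on the trimming step, and for the analysis we probe every vertex of $V'$.
Let $d^*(v)=w\bigl(\Nl(v)\setminus(B\cup\Nl(F))\bigr)$.
Given $B$, $I$ and $Q$, each vertex $u$ counted in $d^*(v)$ flags $v$ independently with probability $rw_u/w_v$.
Hence
\begin{equation}\label{eq:flag}
\Pr[v\text{ is flagged}]\le\frac{r\,d^*(v)}{w_v},\qquad \Pr[v\text{ is not flagged}]\le e^{-r d^*(v)/w_v}.
\end{equation}

For the conflict weight, count each edge of $G[Z_0]$ at its heavier endpoint $v$.
This endpoint is not flagged and contributes at most $d^*(v)$ in total.
By \eqref{eq:flag} and $te^{-t}\le1/e$,
\[
\E[\Phi(Z_0)]\le\sum_{v\in V'}\min\Bigl\{d(v),\frac{w_v}{er}\Bigr\}\le\frac{\mu}{e\eta^4b}.
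\]
Removing the conditioning and applying Lemma~\ref{lem:trim} gives the second bound, since $3\cdot1.7/e<2$.

For the weight of $Z_1$, let $J=F\cap R$ and $\Gamma=\E\bigl[\sum_{v\in V'}w_vg_J(v)\bigr]$.
A vertex of $Z_1\setminus H$ lies in $\Nl(J)$, is flagged, or lies in $\Nl(Q\setminus R)$.
Since $d^*(v)\le d_J(v)$, inequalities \eqref{eq:kernel} and \eqref{eq:flag} give
\begin{equation}\label{eq:ones}
\E[w(Z_1\setminus H)]\le\Gamma+\eta^3b'\sum_{v\in V'\setminus R}d(v)\le\Gamma+2\eta^3\mu .
\end{equation}

We next bound the loss on $B$.
The set $S\cap B$ covers $G[B]$, so $\E[w(B\setminus I)]\le\alpha b'w(S\cap V')$.
Since $I$ is independent and contains $J$, every $v\in I$ satisfies $w_vg_J(v)\le r\,d_J(v)$.
Given $B$ and $I$, reveal $Q$ from heaviest to lightest.
A vertex $v\in I\cap R$ joins $J$ with probability $\eta^3$, independently of $J_v$, and then adds exactly $d_J(v)$ to $w(\Nl(J))$.
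Thus
\[
\eta^3\,\E\Bigl[\sum_{v\in I\cap R}d_J(v)\Bigr]=\E[w(\Nl(J))]\le\Gamma .
\]
Also $\E\bigl[\sum_{v\in I\setminus R}d_J(v)\bigr]\le2\mu$ by \eqref{eq:kernel}.
Using $r\le2\eta^4b'$, we obtain
\[
\E\Bigl[\sum_{v\in B}w_vg_J(v)\Bigr]\le b'\bigl(\alpha\,w(S\cap V')+2\eta\Gamma+4\eta^4\mu\bigr).
\]
Lemma~\ref{lem:occam} now yields $(1-3\eta)\Gamma\le\alpha\,w(S\cap V')+(\ln2+4\eta^2)\eta^2\mu$.
For $\eta\le1/20$, this and \eqref{eq:ones} imply
\[
\E[w(Z_1\setminus H)]\le(1+4\eta)\,\alpha\,w(S\cap V')+\eta^2\mu .
\]
Finally, add $w(H)=w(S\cap H)+w(H\setminus S)$ and remove the conditioning.
The sets $H$ and $V'$ are disjoint, so Lemma~\ref{lem:trim} gives
\[
\E[w(Z_1)]\le\bigl((1+4\eta)\alpha+\eta+1.7\eta\bigr)\OPT\le(1+7\eta)\,\alpha\cdot\OPT.\qedhere
\]
\end{proof}

\section{Online Vertex Cover with Random Arrivals}
In this section we feed the learned bits to Algorithm~\ref{alg:partial}.
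Fix an optimal cover $S$, and write $c=2-\alpha$.

\paragraph{Algorithm Description.}
We use two operations, thinning and restarting.
To \emph{thin} the advice, let each vertex outside $X$ keep its learned bit independently with probability $\varepsilon$, and give $\bot$ to all other vertices.
A vertex is then advised with probability $\varepsilon(1-p)$, and an edge of $G[Z_0]$ lies within $W$ with probability $\varepsilon^2$.
By Theorem~\ref{thm:learn},
\begin{equation}\label{eq:adv}
\E[\Lambda(S)]\ge\varepsilon\Bigl(2(1-p)-(1+7\eta)\alpha-\frac{8\varepsilon}{\eta^5p}\Bigr)\OPT .
\end{equation}

To \emph{restart}, split the arrivals into phases and run a fresh copy of Algorithm~\ref{alg:partial} in each phase.
Vertices selected in earlier phases are deleted from its instance.
The copy first receives the earlier vertices that are still unselected, and then the arrivals of its phase.
The former vertices are independent and will never be given bit $1$, so receiving them selects nothing.
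Let $C_j$ be the set selected in phase $j$, let $S_j$ be the part of $S$ in its instance, and let $\ell$ be the last phase.
Since $S$ is the disjoint union of $S_\ell$ and the sets $C_j\cap S_j$ for $j<\ell$,
\begin{equation}\label{eq:phases}
\ALG-2\,\OPT=\sum_{j<\ell}\bigl(w(C_j)-2w(C_j\cap S_j)\bigr)+\bigl(w(C_\ell)-2w(S_\ell)\bigr).
\end{equation}
The instance and advice of a phase are independent of the coins of its copy.
We may therefore condition on them, and apply \eqref{eq:restart} to the terms with $j<\ell$ and \eqref{eq:gain} to the last term.

\paragraph{Competitive Analysis.}
We begin with the case in which only the first arrivals are random.

\begin{theorem}\label{thm:sample}
Let $1\le\alpha<2$ and $0<p\le(2-\alpha)/8$.
Suppose that a $p$-sample $X$ arrives first, and that the algorithm knows $p$ and is told when $X$ ends.
The orders within $X$ and within $V\setminus X$ are chosen by an adversary who knows $X$ but not the algorithm's coins.
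Then one call to an $\alpha$-approximation suffices for competitive ratio $2-e^{-K/p}$, where $K$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
Set $\eta=c/56$, so that $(1+7\eta)\alpha\le2-3c/4$.
Set $\varepsilon=c\eta^5p/32$ and $\gamma=c\varepsilon/8$.
Run one copy of Algorithm~\ref{alg:partial} with the thinned advice.
By \eqref{eq:adv}, $\E[\Lambda(S)]\ge(c\varepsilon/4)\OPT=2\gamma\,\OPT$.
By \eqref{eq:gain}, the ratio is at most $2-\pi\gamma$.
Since $\gamma/p$ depends only on $\alpha$, we have $\pi\gamma\ge e^{-K/p}$ for a suitable $K$.
\end{proof}

We now prove the main result.
Without knowing $n$, the algorithm cannot tell when it has seen a constant fraction of the graph, so it learns anew at geometrically spaced times.

\begin{theorem}\label{thm:main}
For every $\alpha\in[1,2)$ there are $\delta>0$ and a randomized algorithm that is $(2-\delta)$-competitive for online weighted vertex cover on general graphs under random arrivals.
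The algorithm does not know $n$, and takes polynomial time apart from at most $n$ calls to an $\alpha$-approximation on induced subgraphs.
\end{theorem}

\begin{proof}
Set
\[
\eta=\frac{c}{56},\qquad L=e^{24/c},\qquad \varepsilon=\frac{c\eta^5}{32L},\qquad \gamma=\frac{c\varepsilon}{16}.
\]
The algorithm simulates a rate-one Poisson process and assigns its $i$th point as the \emph{time} of the $i$th arrival.
It draws $\xi$ uniformly from $[0,1)$ and sets $t_j=L^{j+\xi}$ for $j\in\mathbb Z$.
Phase $j$ consists of the arrivals with times in $(t_j,t_{j+1}]$.
In this phase, Algorithm~\ref{alg:learn} is applied to the set $X_j$ of all vertices with time at most $t_j$, selected or not.
Each arrival of the phase keeps its bit with probability $\varepsilon$, and all other symbols are $\bot$.
A phase without arrivals selects nothing and requires no computation.

Let $\Theta$ be the $(n+1)$st point of the process.
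Given $\Theta$, the first $n$ points are the order statistics of $n$ independent uniform points of $[0,\Theta]$.
Since the arrival order is uniformly random, the times of the vertices are independent and uniform on $[0,\Theta]$.
Condition on $\Theta$ and $\xi$, and define the last phase $\ell$, which may have no arrivals, by $t_\ell<\Theta\le t_{\ell+1}$.
For $j\le\ell$, the set $X_j$ is a $p_j$-sample with $p_j=t_j/\Theta$.
Moreover, $p_\ell\ge1/L$ and $\sum_{j<\ell}p_{j+1}\le2p_\ell$.

Consider a phase $j<\ell$, and let $D_j$ be its set of vertices with symbol $1$.
Given $X_j$ and the learned bits, a vertex outside $X_j$ arrives in this phase with probability $(p_{j+1}-p_j)/(1-p_j)\le p_{j+1}$.
Theorem~\ref{thm:learn} and $(1+7\eta)\alpha\le2$ give $\E[w(D_j)]\le2\varepsilon p_{j+1}\OPT$.
Also $\E[w(S_j)]\le p_{j+1}\OPT$.
By \eqref{eq:restart}, the sum over $j<\ell$ in \eqref{eq:phases} has expectation at most
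\[
\pi(4\varepsilon p_\ell+2\gamma)\,\OPT .
\]
All vertices outside $X_\ell$ arrive in phase $\ell$, so \eqref{eq:adv} applies to that phase.
As $8\varepsilon/(\eta^5p_\ell)\le c/4$, it gives $\E[\Lambda(S_\ell)]\ge\varepsilon(c/2-2p_\ell)\OPT$.
Combining this with \eqref{eq:gain} and \eqref{eq:phases},
\[
\E[\ALG\mid\Theta,\xi]\le2\,\OPT-\pi\bigl(\varepsilon(c/2-6p_\ell)-3\gamma\bigr)\OPT .
\]
For fixed $\Theta$, the quantity $\log_L(1/p_\ell)$ is uniform on $(0,1]$.
Hence $\E[p_\ell]\le1/\ln L=c/24$, and
\[
\E[\ALG]\le\bigl(2-\pi(c\varepsilon/4-3\gamma)\bigr)\OPT=(2-\pi\gamma)\,\OPT.\qedhere
\]
\end{proof}

The gain above is exponentially small in $1/\varepsilon$, because the few advised vertices pay a surcharge on the whole graph.
When $n$ is known, we avoid this by using the advice only at the very end.

\begin{theorem}\label{thm:known}
If $n$ is known, one call to an exact offline algorithm suffices for competitive ratio $2-10^{-17}$ under random arrivals.
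\end{theorem}

\begin{proof}
Set $\eta=p=1/20$, $\varepsilon=10^{-10}$ and $\gamma=0.35$, so that $\pi>2.7\cdot10^{-6}$.
Sort $n$ independent uniform points of $[0,1]$ and use them as the times of the arrivals.
Let $X$ be the set of vertices with time at most $p$, and let $T$ be the set with time greater than $1-\varepsilon(1-p)$.
Then $X$ is a $p$-sample, and each vertex outside $X$ lies in $T$ independently with probability $\varepsilon$.

Phase $1$ consists of $V\setminus T$, with every symbol equal to $\bot$.
By Theorem~\ref{thm:partial}, its term in \eqref{eq:phases} has expectation at most $0$.
Let $U$ be the independent set that it leaves unselected.
Phase $2$ consists of $T$, so its instance is $G[U\cup T]$.
With probability $4/5$, give $T$ the bits learned from $X$ and give $U$ the symbol $\bot$.
By \eqref{eq:adv} with $\alpha=1$, the expected advantage is then at least $0.49\,\varepsilon\,\OPT$.
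With probability $1/5$, give $U$ bit $0$ and give $T$ the symbol $\bot$.
The advantage is then $2w(S\cap U)$.
Since $\E[w(S_2)]\le\E[w(S\cap U)]+\varepsilon\,\OPT$,
\[
\E[\Lambda(S_2)-\gamma w(S_2)]\ge(0.392-\gamma)\,\varepsilon\,\OPT+(0.4-\gamma)\,\E[w(S\cap U)]\ge0.042\,\varepsilon\,\OPT .
\]
By \eqref{eq:gain} and \eqref{eq:phases}, the ratio is at most $2-0.042\,\pi\varepsilon<2-10^{-17}$.
\end{proof}

\begin{remark}
The algorithms can be protected against an order that is not random.
For bits $a_v\in\{0,1\}$, let $\ADVICE$ be the weight of $\{v:a_v=1\}\cup\bigcup_{v:a_v=0}N(v)$.
Theorem~2 of~\cite{LRL26} gives, for each $\lambda\in(0,1)$, an online algorithm of cost at most $\min\{(1+\lambda)\ADVICE,\ (1+1/\lambda)\OPT\}$.
Simulate our $(2-\delta)$-competitive algorithm and set $a_v=1$ exactly when it selects $v$ on arrival.
Then $\ADVICE\le\ALG$.
For $\zeta\in(0,1]$, run their algorithm on this advice with $\lambda=\delta/4$ with probability $\zeta\delta/4$, and run the primal-dual algorithm otherwise.
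The ratio is at most $2+\zeta$ in every order, and at most $2-\zeta\delta^2/8$ in random order.
\end{remark}

\section{Limits of Random Arrivals}
In this section we give two simple limitations.
The first shows that the offline subroutine cannot be avoided.
A graph class is \emph{hereditary} if it is closed under taking induced subgraphs.

\begin{theorem}\label{thm:equiv}
For weighted vertex cover on a hereditary graph class, the following are equivalent:
\begin{enumerate}
\item some randomized polynomial-time offline algorithm has a constant approximation ratio below $2$;
\item some randomized polynomial-time online algorithm has a constant competitive ratio below $2$ under random arrivals.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that the first statement implies the second, since its calls stay within the class.
Conversely, an offline algorithm can shuffle the vertices and run the online algorithm.
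\end{proof}

\begin{remark}
On bipartite graphs with unknown sides, where the adversarial ratio is $2$~\cite{LXF26}, the subroutine is a minimum cut and our algorithms take polynomial time.
On general graphs, every constant offline ratio below $2$ is NP-hard under the Unique Games Conjecture~\cite{KR08}, and a recent preprint~\cite{OAI26} states this hardness unconditionally.
A polynomial-time version for all graphs is therefore not to be expected.
\end{remark}

\begin{theorem}
No algorithm has competitive ratio below $4/3$ under random arrivals, even with unit weights, known $n$ and unlimited computation.
\end{theorem}

\begin{proof}
Take the path on three vertices, for which $\OPT=1$.
With probability $2/3$, the first two arrivals are the center and a leaf.
Their two orders are equally likely and look identical, so the algorithm selects the leaf with probability at least $1/2$.
It then needs a second vertex for the other edge.
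Its expected cost is at least $1+\frac23\cdot\frac12$.
\end{proof}

\section{Conclusion}
We have shown that a random order lets an online vertex cover algorithm learn enough advice to beat the optimal adversarial ratio $2$ on every weighted graph.
The proof combines a rule that generalizes from a solved sample with an algorithm that profits from advice on a small part of the input.

The optimal ratio for known $n$ lies between $4/3$ and $2-10^{-17}$, and narrowing this gap is the main open problem.
It would also be interesting to find the optimal robustness--consistency tradeoff under random arrivals, and to extend the method to hypergraphs.

\appendix
\section*{Supplementary Material}

\paragraph{Proof of Lemma~\ref{lem:basic}.}
The level $y=0$ is feasible.
The left side of the filling constraint is continuous in $y$.
The function $f_v$ is right-continuous, and its only possible discontinuity is an upward jump at $\tau$.
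Hence the feasible levels form a closed set, which has a largest element.
If this element were below $z$ and the inequality were strict there, right-continuity would give a larger feasible level.

After an edge $uv$ within a side is processed, one endpoint has value $1$ and is selected.
If $u$ is on side $1$ and $v$ is on side $0$, filling ensures $x_u+x_v\ge1$, so $x_u\ge\theta$ or $x_v\ge1-\theta$.
Values never decrease and do not depend on $\theta$.
Thus each vertex is selected with probability equal to its final value. \qed

\paragraph{Proof of Lemma~\ref{lem:trim}.}
Every vertex of $V$ independently receives one of the labels $A,M,B,P$ with probabilities $\eta b,\,b,\,b,\,\eta^4b$, or no label.
Scan all of $V$ from heaviest to lightest and reveal labels only when needed.
When the scan reaches $v\notin H$, reveal only whether $v\in A$.
When a vertex is added to $H$, reveal its label.
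Such a vertex has not been scanned yet, so nothing was known about its label.
At the end, all that is known about the labels in $V'$ is that they differ from $A$.
This proves the statement on the conditional distribution.

Suppose that the scan reaches $v\notin H$, and let $d'(v)$ be the current weight of $\Nl(v)\setminus H$.
Then $d'(v)\ge d(v)$.
With probability $\eta b$, the vertex $v$ starts a run.
Each vertex $u$ added in this run stops it with probability $bw_u/w_v$.
Summing over $u$, the probability $h$ that the run is stopped equals $b/w_v$ times the expected weight added by the run.
On the other hand,
\[
1\ge h=1-\prod_{u\in\Nl(v)\setminus H}\Bigl(1-\frac{bw_u}{w_v}\Bigr)
\ge1-e^{-bd'(v)/w_v}\ge\Bigl(1-\frac1e\Bigr)\min\Bigl\{1,\frac{b\,d'(v)}{w_v}\Bigr\}.
\]
The expected weight added at the turn of $v$ is $\eta w_vh$.
It therefore lies between $\eta(1-1/e)\min\{w_v,b\,d'(v)\}$ and $\eta w_v$.

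A vertex outside $S$ can be added only by a neighbor, which lies in $S$.
The upper bound thus gives $\E[w(H\setminus S)]\le\eta\,\OPT$.
Every vertex of $V'$ is outside $H$ at its turn, so the lower bound gives
\[
\eta(1-1/e)\,\E[\mu]\le\E[w(H)]\le(1+\eta)\OPT .
\]
For $\eta\le1/20$, this implies $\E[\mu]\le1.7\,\OPT/\eta$. \qed

\paragraph{Proof of Lemma~\ref{lem:occam}.}
Condition also on $Q$.
The events $v\in B$ for $v\in V'$ remain independent.
Each has probability at least $(1-\eta^3)b'$, and those with $v\in Q$ have probability $1$.
For $g\in[0,1]$, concavity gives $1-e^{-\eta g}\ge g(1-e^{-\eta})$.
Also $(1-\eta^3)(1-e^{-\eta})\ge\eta(1-\eta)$.
Hence
\[
\E\bigl[e^{-\eta g\one[v\in B]}\mid Q\bigr]\le e^{-\eta(1-\eta)b'g}.
\]
For $t\ge0$, let $V_t=\{v\in V':w_v>t\}$.
For a fixed set $J'\subseteq Q\cap R$, define
\[
Y_{J'}(t)=\sum_{v\in V_t}g_{J'}(v)\bigl((1-\eta)b'-\one[v\in B]\bigr).
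\]
By independence, $\E[e^{\eta Y_{J'}(t)}\mid Q]\le1$.
Every vertex of $V'$ heavier than a vertex of $V_t$ lies in $V_t$, so $Y_{J'}(t)$ depends on $J'$ only through $J'\cap V_t$.
There are thus at most $2^{|Q\cap R\cap V_t|}$ distinct variables $Y_{J'}(t)$.
Jensen's inequality gives
\[
\E\Bigl[\max_{J'}Y_{J'}(t)\Bigm|Q\Bigr]\le\frac{\ln2}{\eta}\,|Q\cap R\cap V_t| .
\]
The same bound holds for $\E[Y_J(t)\mid Q]$, since $Y_J(t)$ is at most the maximum.
Integrating over $t\ge0$,
\[
\E\Bigl[\sum_{v\in V'}w_vg_J(v)\bigl((1-\eta)b'-\one[v\in B]\bigr)\Bigm|Q\Bigr]\le\frac{\ln2}{\eta}\,w(Q\cap R).
\]
The lemma follows from $\E[w(Q\cap R)]=\eta^3b'w(R)$. \qed

\end{document}
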